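# On the Complexity of Rational Verification with Nash Social Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational verification asks which temporal properties hold in the equilibria of a multiagent system. For mean-payoff games, Gutierrez, Najib, Perelli and Wooldridge showed that a threshold on utilitarian or egalitarian welfare can be added at no cost: the problem remains NP-complete for GR(1) specifications and PSPACE-complete for LTL. We ask whether the same holds for the standard compromise between these measures, *Nash social welfare*, which is the product of the payoffs. We assume pure finite-state strategies, positive integer weights and an unbounded number of players, with transition tables that list only the players who act. We obtain three results. First, deciding whether some equilibrium satisfies the specification and has Nash welfare strictly above a threshold is PSPACE-complete for LTL, but $\mathsf{NP}^{\mathsf{PosSLP}}$-complete for GR(1). Hardness holds for turn-based games with unary weights and a trivial specification. Second, such an equilibrium may need doubly exponential memory, and this much always suffices, whereas exponential memory suffices for the other two measures. Finally, the threshold problem for classical many-player Nash bargaining, over lotteries on a given list of alternatives, is already PosSLP-hard.

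## 1 Introduction

Model checking examines all runs of a system. When the components of the system are agents with their own interests, many of these runs will never be chosen. *Rational verification* therefore examines only the runs generated by game-theoretic equilibria. Its basic problem, E-Nash, asks whether the outcome of some Nash equilibrium satisfies a temporal formula.

Gutierrez, Najib, Perelli and Wooldridge [9] studied E-Nash for players with mean-payoff objectives. They showed that it is PSPACE-complete for LTL specifications and NP-complete for specifications in the fragment GR(1). They also considered thresholds on the sum of the payoffs (*utilitarian* welfare) and on their minimum (*egalitarian* welfare). Neither changes the complexity.

The sum ignores inequality, and the minimum ignores all players but one. The classical compromise is the product of the payoffs, introduced by Nash [15]. Is a threshold on Nash welfare also free? There are reasons to expect so. Arenas and strategies are deterministic, finite-state equilibria have rational payoffs, and the logarithm of the product is concave.

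We show that the answer is governed by PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. With GR(1) specifications, the Nash welfare threshold problem is complete for NP with a PosSLP oracle. Hence it belongs to NP if and only if PosSLP does. That would put the sum-of-square-roots problem in NP, a long-standing open question. Table 1 collects the results.

| Welfare | Specification | Threshold problem | Worst-case memory (Theorem 4) |
|---|---|---|---|
| utilitarian, egalitarian | LTL | PSPACE-complete [9] | at most exponential |
| utilitarian, egalitarian | GR(1) | NP-complete [9] | at most exponential |
| Nash | LTL | PSPACE-complete (Theorem 2) | doubly exponential |
| Nash | GR(1) | $\mathsf{NP}^{\mathsf{PosSLP}}$-complete (Theorem 3) | doubly exponential |

*Table 1. Results for mean-payoff games with pure finite-state strategies. The new entries concern strict thresholds, positive weights and unboundedly many players, with games represented as in Section 2. The thresholds in [9] are non-strict.*

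The last column separates Nash welfare from the other two measures without any complexity assumption. The arithmetic hardness also has a consequence outside verification: it is PosSLP-hard to decide whether some lottery over a given list of alternatives has Nash product above a threshold (Theorem 5).

The main difficulty lies in the lower bound. The threshold is a short rational number, while the optimal product can be approximated to polynomially many bits by convex programming. Hard instances must therefore have an optimum extremely close to a number known in advance. We pair up the players so that, by the inequality of arithmetic and geometric means, the optimal *value* is exactly 1, while the optimal *point* carries out a given arithmetic computation. One further constraint and one further variable then move the value above or below 1, according to the sign of the result.

Our completeness results also cover the question whether the supremum of the welfare is at least the threshold. If the non-strict threshold must be *attained* by a finite-state equilibrium, we prove only the lower bounds (Section 6).

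### Related Work

The closest work is [9], which builds on the analysis of mean-payoff equilibria by Ummels and Wojtczak [18]. Our description of equilibrium payoffs combines their punishment characterisation with two standard tools: convex hulls of cycle means [2] and connected circulations [11].

Maximising Nash welfare with indivisible goods is hard for combinatorial reasons [12]. In the continuous setting, the Eisenberg–Gale program [6] and certain bargaining problems [20] have short rational solutions, although Nash bargaining solutions are irrational in general. We know of no earlier PosSLP-hardness result for the Nash product over a polytope.

PosSLP was introduced by Allender et al. [1]; see [5] for a discussion of its difficulty. It reduces to semidefinite feasibility [17], to locating exact mixed equilibria [8], and to value comparison in discounted concurrent stochastic games [23]. Those problems have nonlinear constraints or randomised behaviour. In ours, the welfare function is the only nonlinear ingredient.

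We borrow several techniques. Newton's method with unit-cost arithmetic is used in [1, 7]. Simulating multiplication by a second-order Taylor term on very small numbers is familiar from ∃ℝ-hardness proofs [14]. Our pairing of players is inspired by the self-dual central path of linear programming [21], and the passage to orthogonal matrices is a rational form of the Halmos dilation [10]. Meiburg [13] shows how to combine PosSLP queries into one. We need only a nondeterministic version, which we prove directly.

## 2 Preliminaries

We write $\mathrm{poly}$ for a polynomial in the length of the input, and $\|\cdot\|$ for the Euclidean norm or the corresponding operator norm. Scalar functions, products, quotients and inequalities apply to vectors coordinatewise.

**Specifications.** We use LTL with its usual semantics. Every LTL formula has an equivalent nondeterministic Büchi automaton of exponential size that can be explored in polynomial space [19]. A GR(1) formula [4] has the form
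$$\bigwedge_l \mathbf{GF}\psi_l\ \to\ \bigwedge_r\mathbf{GF}\theta_r,$$
with $\psi_l,\theta_r$ propositional. Its truth on a path depends only on the set of states visited infinitely often.

**Games.** A *game* $\mathcal G$ has players $1,\dots,N$, finite sets $\mathrm{Ac}$ of actions and $\mathrm{St}$ of states, an initial state, a labelling of states by atomic propositions, and a transition function $\mathsf{tr}:\mathrm{St}\times\mathrm{Ac}^N\to\mathrm{St}$. Each player $i$ has a weight function $\mathsf w_i$ from states to *positive* integers, written in binary. The payoff $\mathsf{pay}_i(\pi)$ of a path $\pi$ is the lower limit of the average of $\mathsf w_i$ over its prefixes.

For each state, the input lists the players whose actions matter there and gives a table over their actions. A game is *turn-based* if at most one player is listed at each state. Our upper bounds also hold for full tables over $\mathrm{Ac}^N$. The lower bounds in Theorems 3 and 4 use the fact that turn-based games have small descriptions.

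**Strategies and equilibria.** As in [9], a *strategy* is a deterministic finite-state machine that reads action profiles and outputs actions. Its *memory* is its number of states. A profile $\vec\sigma$ generates an ultimately periodic path, its *outcome*, with payoff vector $\mathsf{pay}(\vec\sigma)\in\mathbb Q^N$. It is a *Nash equilibrium* if no player gains by changing strategy alone. We write $\mathrm{NE}(\mathcal G,\varphi)$ for the set of equilibria whose outcome satisfies $\varphi$.

Let $\mathsf{pun}_i(s)$ be the value at $s$ of the zero-sum game in which, at each step, the other players choose their actions and $i$ then responds. These values are rationals of polynomial size. They can be guessed and verified in polynomial time, using memoryless optimal strategies of both sides [22]. For $z\in\mathbb Q^N$, a pair $(s,\vec a)$ is *$z$-secure* if $\mathsf{pun}_i(\mathsf{tr}(s,(\vec a_{-i},a_i')))\le z_i$ for every player $i$ and action $a'_i$. We call $z$ a *punishment vector* if each $z_i$ is one of the values $\mathsf{pun}_i(s)$.

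**Fact 1** ([9, Theorem 4 and its proof]). *An ultimately periodic path $\pi$ is the outcome of a Nash equilibrium if and only if, for some punishment vector $z$, all steps of $\pi$ are $z$-secure and $\mathsf{pay}(\pi)\ge z$. If the prefix and loop of $\pi$ have total length $T$, then memory $T\,|\mathrm{St}|\,(N+1)$ suffices for each player.*

**Social welfare.** The utilitarian, egalitarian and Nash welfare of a profile are
$$\mathsf{usw}(\vec\sigma)=\sum_i\mathsf{pay}_i(\vec\sigma),\qquad \mathsf{esw}(\vec\sigma)=\min_i\mathsf{pay}_i(\vec\sigma),\qquad \mathsf{nsw}(\vec\sigma)=\prod_i\mathsf{pay}_i(\vec\sigma).$$
We also apply these functions directly to payoff vectors. Let $\mathsf{MaxNE}(\mathcal G,\varphi)$ be the supremum of $\mathsf{nsw}$ over $\mathrm{NE}(\mathcal G,\varphi)$, or $-\infty$ if this set is empty.

**Definition 1** (Nash-Threshold). Given a game $\mathcal G$, a formula $\varphi$ and a rational $t$ in binary, is there $\vec\sigma\in\mathrm{NE}(\mathcal G,\varphi)$ with $\mathsf{nsw}(\vec\sigma)>t$?

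**Arithmetic.** A *program* is a sequence of gates $+,-,\times$ applied to the constant 1, to inputs and to earlier gates. Its output is its last gate. PosSLP asks whether a program without inputs has positive output. With a PosSLP oracle, one can perform polynomially many exact rational operations and sign tests in polynomial time. PosSLP is in PSPACE, and sum-of-square-roots is in $\mathsf P^{\mathsf{PosSLP}}$ [1].

The following bound is a standard consequence of quantifier elimination [3, Theorem 14.16] and Cauchy's bound on roots.

**Fact 2.** *There is a polynomial $q$ with the following property. Suppose that exactly one real $x$ satisfies a formula $\exists\vec y\,\forall\vec y'\,\psi(x,\vec y,\vec y')$ of length $\ell$, where $\psi$ is quantifier-free over $+,-,\times,<$ and binary rational constants. Then $x=0$ or $|x|\ge2^{-2^{q(\ell)}}$.*

## 3 Equilibrium Payoffs

We first describe the payoff vectors of $\mathrm{NE}(\mathcal G,\varphi)$. A finite-state outcome repeats a single closed walk. A solution of a flow linear program, as used in [9], may have disconnected support, so we keep track of connectivity explicitly.

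For a punishment vector $z$, consider the graph on $\mathrm{St}$ whose edges come from $z$-secure pairs. If $\varphi$ is in GR(1), let $\Gamma_z$ be this graph, and call a set of vertices *accepting* if visiting exactly that set infinitely often satisfies $\varphi$. If $\varphi$ is in LTL, let $\Gamma_z$ be the product of this graph with the Büchi automaton for $\varphi$, and call a set *accepting* if it contains a vertex with an accepting automaton state. Write $|\Gamma_z|$ for the number of vertices, and $\mathrm{mean}(C)\in\mathbb Q^N$ for the average weight vector of a closed walk $C$.

A *scheme* $\mathcal S$ consists of a punishment vector $z$ and closed walks $C_0,\dots,C_h$ in $\Gamma_z$ such that:

1. $h\le N+1$, and every $C_j$ has length at most $|\Gamma_z|^2$;
2. $C_0$ is reachable from an initial vertex, and every $C_j$ meets $C_0$;
3. the union of the vertex sets of the walks is accepting;
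4. some convex combination of the vectors $\mathrm{mean}(C_j)$, with all coefficients positive, is at least $z$.

There are finitely many schemes. The *polytope* of a scheme is
$$K(\mathcal S)=\mathrm{conv}\{\mathrm{mean}(C_0),\dots,\mathrm{mean}(C_h)\}\cap\{u:u\ge z\}.$$
Its *description* consists of $z$ and the means, and has polynomial size for both specification languages.

**Theorem 1.** *Let $\mathcal G$ be a game and $\varphi$ a GR(1) or LTL formula.*

*(a) The payoff vector of every $\vec\sigma\in\mathrm{NE}(\mathcal G,\varphi)$ lies in $K(\mathcal S)$ for some scheme $\mathcal S$.*

*(b) For every scheme $\mathcal S$, point $u\in K(\mathcal S)$ and integer $k\ge1$, some $\vec\sigma\in\mathrm{NE}(\mathcal G,\varphi)$ with memory at most $k\cdot2^{\mathrm{poly}}$ satisfies $\|\mathsf{pay}(\vec\sigma)-u\|_\infty\le1/k$.*

*(c) There is a nondeterministic algorithm whose outputs are exactly the descriptions of the polytopes $K(\mathcal S)$. It uses polynomial time for GR(1) and polynomial space for LTL.*

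*Proof.* (a) Take $z$ from Fact 1. The outcome gives a reachable closed walk $C$ in $\Gamma_z$ with accepting vertex set $Z$ and $\mathrm{mean}(C)=\mathsf{pay}(\vec\sigma)\ge z$. For LTL, this uses an ultimately periodic accepting run of the automaton.

Joining the vertices of $Z$ by shortest paths along edges of $C$ gives a closed walk $C_0$ of length at most $|Z|^2$ that visits all of $Z$. Subtract its edge counts from a sufficiently large multiple of those of $C$. The result is a nonnegative circulation, and hence a sum of simple cycles inside $Z$. Thus $\mathrm{mean}(C)$ is a convex combination of $\mathrm{mean}(C_0)$, with positive coefficient, and of means of simple cycles. By Carathéodory's theorem, at most $N+1$ of these cycles are needed. Keeping those with positive coefficient gives the scheme.

(b) Let $\Lambda$ be the polytope of probability vectors $\lambda$ with $\sum_j\lambda_j\mathrm{mean}(C_j)\ge z$. Its vertices have polynomial size, and its image under $\lambda\mapsto\sum_j\lambda_j\mathrm{mean}(C_j)$ is $K(\mathcal S)$. By condition 4, each coordinate is positive at some vertex. Averaging $h+1$ such vertices gives a positive point $\lambda^\circ\in\Lambda$ of polynomial size.

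Write a preimage of $u$ as a convex combination of at most $h+1$ vertices. Put $k'=k(h+2)W$, where $W$ is the largest weight. Replace each coefficient $\theta$ by $\lfloor(k'-1)\theta\rfloor/k'$, and give the remaining mass to $\lambda^\circ$. This mass lies between $1/k'$ and $(h+2)/k'$. We obtain a positive $\lambda\in\Lambda$, with common denominator at most $k\cdot 2^{\mathrm{poly}}$, whose image is within $1/k$ of $u$ in every coordinate.

Choose $T\le k\cdot2^{\mathrm{poly}}$ such that all the numbers $T\lambda_j/|C_j|$ are positive integers, and take that many copies of $C_j$. By condition 2, the copies can be spliced into one reachable closed walk of length $T$. Its vertex set is accepting, and its mean is the image of $\lambda$, which is at least $z$. Add a shortest path leading to it and apply Fact 1.

(c) Guess and verify the punishment values, and guess $z$. For GR(1), guess the walks explicitly. For LTL, guess a starting vertex for each walk and generate the walk one step at a time, storing only its length, its total weights and whether it has met an accepting state. While generating $C_0$, check that it visits all the starting vertices. Reachability is checked in the same way. In both cases, condition 4 is decided by linear programming. ∎

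By continuity, parts (a) and (b) give
$$\mathsf{MaxNE}(\mathcal G,\varphi)=\max_{\mathcal S}\ \max_{u\in K(\mathcal S)}\mathsf{nsw}(u).\tag{1}$$

## 4 Nash Welfare Verification

Equation (1) leads to the following procedure for Nash-Threshold.

1. Generate the description of a polytope $K=K(\mathcal S)$.
2. Guess a simplex in $K$ that has the optimum in its relative interior.
3. Approximate the optimum by Newton's method in the affine hull of the simplex.
4. Check that the resulting point lies in the simplex and has product above $t$.

The next lemma justifies the last three steps.

**Lemma 1.** *Given the description of $K$ and a rational $t$, both $\max_K\mathsf{nsw}>t$ and $\max_K\mathsf{nsw}\ge t$ can be decided in $\mathsf{NP}^{\mathsf{PosSLP}}$.*

*Proof.* All points of $K$ have coordinates between 1 and the largest weight. Since $\sum_i\log u_i$ is strictly concave, there is a unique maximiser $u^*$. By Carathéodory's theorem, $u^*$ lies in the relative interior of a simplex $\Delta$ spanned by vertices of $K$. These have polynomial size, being images of vertices of $\Lambda$. If $L$ is the linear space parallel to $\Delta$, then optimality gives $1/u^*\perp L$.

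For a positive point $u$ in the affine hull of $\Delta$, the Newton iterate is the point $u^+$ of that hull satisfying
$$(2u-u^+)/u^2\ \perp\ L.$$
In a basis of $L$ this is a positive definite linear system, so $u^+$ is found with polynomially many rational operations. Put $e=u-u^*$ and $e^+=u^+-u^*$. The vector
$$\frac{2u-u^+}{u^2}-\frac1{u^*}=-\frac{e^+}{u^2}-\frac{e^2}{u^2u^*}$$
is orthogonal to $e^+\in L$. The Cauchy–Schwarz inequality therefore gives $\|e^+/u\|\le\|e^2/(uu^*)\|$. If $\|e/u^*\|\le1/2$, then $1/2\le u/u^*\le3/2$, and so
$$\|e^+/u^*\|\le3\,\|e/u^*\|^2.$$
Thus, from a point of relative error at most $1/6$, all iterates are positive, and the $k$-th has relative error at most $2^{-2^k}$. The simplex contains such a starting point of polynomial size.

Fact 2 applies to $\mathsf{nsw}(u^*)-t$ and to the barycentric coordinates of $u^*$ in $\Delta$. Hence there is $\gamma=2^{-2^{\mathrm{poly}}}$, depending only on the input length, such that each of these numbers is zero or at least $\gamma$ in absolute value. The barycentric coordinates are positive. Both they and the product are $2^{\mathrm{poly}}$-Lipschitz on the region containing the iterates. After polynomially many steps, the iterate therefore lies in $\Delta$ and has product greater than $\mathsf{nsw}(u^*)-\gamma$.

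The algorithm guesses affinely independent points and checks by linear programming that they lie in $K$. It guesses a starting point in their convex hull and performs the Newton steps with the oracle, rejecting if an iterate is not positive. It accepts if the last iterate lies in the guessed simplex and has product greater than $t$. Correct guesses succeed when $\mathsf{nsw}(u^*)>t$, and every accepting run exhibits a suitable point of $K$.

For the non-strict question, compute $\gamma$ by repeated squaring and compare with $t-\gamma$ instead. Acceptance then implies $\mathsf{nsw}(u^*)-t>-\gamma$, and hence $\mathsf{nsw}(u^*)\ge t$. ∎

**Theorem 2.** *Nash-Threshold is PSPACE-complete for LTL specifications and belongs to $\mathsf{NP}^{\mathsf{PosSLP}}$ for GR(1) specifications. The same holds for deciding whether $\mathsf{MaxNE}(\mathcal G,\varphi)\ge t$.*

*Proof.* The upper bounds follow from (1), Theorem 1(c) and Lemma 1. For LTL we also use $\mathsf{NP}^{\mathsf{PosSLP}}\subseteq\mathsf{PSPACE}$ and Savitch's theorem. With one player, all weights 1 and $t=1/2$, both questions ask whether some path satisfies $\varphi$. This is PSPACE-hard [16]. ∎

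## 5 The Case of GR(1) Specifications

We now show that the oracle in Theorem 2 is needed in full.

**Theorem 3.** *For GR(1) specifications, Nash-Threshold and the problem of deciding whether $\mathsf{MaxNE}(\mathcal G,\varphi)\ge t$ are $\mathsf{NP}^{\mathsf{PosSLP}}$-complete under polynomial-time many-one reductions. Hardness holds for turn-based games with unary weights, a tautological specification, and the promise $\mathsf{MaxNE}(\mathcal G,\varphi)\ne t$.*

### 5.1 From oracle machines to programs

**Lemma 2.** *Given a program $F$ with Boolean inputs $b$ whose output is never zero, it is $\mathsf{NP}^{\mathsf{PosSLP}}$-hard to decide whether $F(b)>0$ for some $b$.*

*Proof.* Fix a nondeterministic polynomial-time oracle machine and an input. Let $b$ encode a run, including its queries and the claimed answers. An arithmetised Boolean circuit checks that $b$ is an accepting run with those answers.

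For each query, a universal program computes the integer $a$ described by the query, selecting operands and operations by multiplication with bits. It outputs $a$ if the claimed answer is yes, and $1-a$ otherwise. We obtain programs $F_1,\dots,F_h$ such that the machine accepts if and only if some $b$ makes all $F_j(b)$ positive.

Every positive integer $a$ has an approximation $D=f2^e$, with integers $1\le f\le4h$ and $e\ge0$, such that $|a/D-1|\le1/(2h)$. Indeed, take $D=a$ if $a\le4h$. Otherwise choose $e$ so that $f=\lfloor a/2^e\rfloor$ lies in $[2h,4h)$. Program outputs are at most doubly exponential, so $e$ has polynomially many bits.

Add input bits encoding $f_j-1$ and $e_j$, and compute $D_j=f_j2^{e_j}>0$ by repeated squaring. The inequality
$$\sum_{j=1}^h\bigl(F_j(b)/D_j-1\bigr)^2<1$$
holds for some choice of the new bits if and only if all $F_j(b)$ are positive. Clearing denominators gives a single test $F'>0$. Take $F=2F'-1$. ∎

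Fix such a program $F$. By padding, assume that it has $n$ inputs and $n$ gates, and that $n$ exceeds a sufficiently large absolute constant. Put
$$\varepsilon=n^{-12},\qquad\rho=n\varepsilon,\qquad g(x)=\sqrt{1+x^2}-1.$$
We use the bounds $0\le x^2/2-g(x)\le x^4/8$ and $|g'(x)|\le|x|$. In particular, $g(x)\ge x^2/4$ for $|x|\le1$. For $b\in\{0,1\}^n$, let
$$c(b)=\varepsilon\,(b_1,\dots,b_n,1,0,\dots,0),$$
with as many zeros as the dimension requires.

### 5.2 From programs to orthogonal systems

We first simulate $F$ using $g$ as the only nonlinear operation.

**Lemma 3.** *One can compute in polynomial time a strictly lower triangular integer matrix $M$, of order $d=O(n^2)$ and with entries of absolute value at most 6, with the following property. For every $b$, the unique solution of*
$$x=c(b)+\varepsilon M g(x)\tag{2}$$
*has $\operatorname{sign}x_d=\operatorname{sign}F(b)$ and $2^{-2^{4n}}\le|x_d|\le\frac12\,2^{-2^n}$.*

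*Proof.* Let $y^l$ be the vector consisting of the constant $y_0=1$, the inputs and the values of the first $l$ gates. Its entries are at most $H=2^{2^n}$ in absolute value. We have $y^{l+1}=Q_l(y^l)$, where every coordinate of $Q_l$ has the form $y_iy_j$ or $y_0(y_i\pm y_j)$. Old entries are copied by multiplying them by $y_0$. Each coordinate of $Q_l$ is thus a product $\ell\ell'$ of linear forms, and the absolute values of the coefficients of $\ell\pm\ell'$ sum to at most 3.

The first $n+1$ variables of (2) equal $\varepsilon b_1,\dots,\varepsilon b_n,\varepsilon$. Extend each to a chain of $2n$ variables, in which a variable $x$ is followed by $\varepsilon g(x)$. Apply $g$ to the ends of the chains. Since $g(0)=0$, the resulting values form a vector
$$\tilde y^0=\mu_0y^0,\qquad\text{where }0<\mu_0\le2^{-2^{2n}}=H^{-2^n}.$$

Given $\tilde y^l$, introduce for each coordinate $\ell\ell'$ of $Q_l$ two variables $x_\pm=\varepsilon(\ell\pm\ell')(\tilde y^l)$. Define the corresponding coordinate of $\tilde y^{l+1}$ as $g(x_+)-g(x_-)$. Finally, let $x_d$ be $\varepsilon$ times the last coordinate of $\tilde y^n$. These equations have the form (2), with the stated bounds on $M$.

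The estimate for $g$ gives
$$\|\tilde y^{l+1}-2\varepsilon^2Q_l(\tilde y^l)\|_\infty\le(3\varepsilon\|\tilde y^l\|_\infty)^4/8.$$
Put $\mu_{l+1}=2\varepsilon^2\mu_l^2\le\mu_0$ and $\delta_l=\|\tilde y^l/\mu_l-y^l\|_\infty$. Then $\delta_0=0$. As long as $\delta_l\le1$, we have $\|\tilde y^l\|_\infty\le2H\mu_l$, and so
$$\delta_{l+1}\le6H\delta_l+81\varepsilon^2\mu_l^2H^4\le6H\delta_l+\mu_0H^4.$$
By induction, $\delta_l\le(7H)^l\mu_0H^4\le1/2$ for all $l\le n$. Hence $x_d/(\varepsilon\mu_n)$ is within $1/2$ of the nonzero integer $F(b)$. This proves the claim about the sign, and gives $|x_d|\le2\varepsilon H\mu_0\le1/(2H)$.

At each step of a chain, and at each step from $\mu_l$ to $\mu_{l+1}$, the logarithm of the reciprocal at most doubles, up to an additive $O(\log n)$. Thus $\log(1/\mu_n)=O(2^{3n}\log n)$, and $|x_d|\ge\varepsilon\mu_n/2\ge2^{-2^{4n}}$. ∎

The next step makes the matrix orthogonal. This introduces feedback, which we make negligible by passing it through $g$ many times.

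**Lemma 4.** *One can compute in polynomial time an orthogonal matrix $U$ of order $m=O(n^5)$, with entries in $\varepsilon^2\mathbb Z$, with the following property. For every $b$, the system*
$$\beta=c(b)+Ug(\beta)\tag{3}$$
*has a solution $\beta^b$ such that $\|\beta^b\|\le\rho$, $\operatorname{sign}\beta^b_d=\operatorname{sign}F(b)$ and $|\beta^b_d|\le2^{-2^n}$.*

*Proof.* We append rows to $M$. For each pair $j<k$, append a row with 1 in column $j$, with $-(M^{\mathsf T}M)_{jk}$ in column $k$, and with zeros elsewhere. The columns are now orthogonal. Their squared norms are integers of magnitude $O(d^3)$, and hence are less than $\varepsilon^{-2}$.

Every power of two is a square or a sum of two equal squares. By binary expansion, every positive integer up to $\varepsilon^{-2}$ is therefore a sum of $O(\log n)$ squares. Appending rows with a single nonzero entry, we can make every column have norm exactly $1/\varepsilon$.

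Multiply by $\varepsilon$ to obtain a matrix $V$ with $d'=O(n^4)$ rows and $V^{\mathsf T}V=I$. Then
$$U_0=\begin{pmatrix}V&I-VV^{\mathsf T}\\0&V^{\mathsf T}\end{pmatrix}$$
is orthogonal of order $d+d'$, and its upper left $d\times d$ block is $\varepsilon M$. In particular, $\|\varepsilon M\|\le1$.

Put $r=5n$ and $\beta=(x',\xi^1,\dots,\xi^r)$, with $x'\in\mathbb R^d$ and $\xi^l\in\mathbb R^{d'}$. Define (3) by
$$\binom{x'}{\xi^1}=c(b)+U_0\binom{g(x')}{g(\xi^r)},\qquad\xi^{l+1}=g(\xi^l)\quad(1\le l<r).$$
The matrix $U$ of this system is $U_0\oplus I$ with its columns permuted, so it is orthogonal.

We have $\|c(b)\|\le\rho/2$ and $\|g(\beta)\|\le\|\beta\|^2/2$. The right-hand side of (3) therefore maps the ball of radius $\rho$ into itself, and it is $\frac12$-Lipschitz there. Let $\beta^b$ be its fixed point. The same argument shows that the solution $x$ of (2) has norm at most $\rho$.

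At the fixed point, $\|g(\xi^r)\|\le\|\xi^1\|^{2^r}\le2^{-2^r}$. Subtracting (2) from the first $d$ equations of (3) gives
$$\|x'-x\|\le\tfrac12\|x'-x\|+2^{-2^r}.$$
Thus $|\beta^b_d-x_d|\le2\cdot2^{-2^{5n}}<|x_d|$, and the claims follow from Lemma 3. ∎

### 5.3 From orthogonal systems to bargaining

Fix $b$ and write $c=c(b)$. For $\beta\in\mathbb R^m$ and $\tau\in\mathbb R$, put $\alpha=U^{\mathsf T}(\beta-c)$. Define $2m+1$ *utilities*, all affine in $(\beta,\tau)$:
$$
\begin{aligned}
u_j&=1+\alpha_j+\beta_j, & v_j&=1+\alpha_j-\beta_j\qquad(1\le j\le m,\ j\ne d),\\
u_d&=1+\alpha_d+\beta_d-\tau,\quad & v_d&=1+\alpha_d-\beta_d+\tau,
\end{aligned}
$$
$$u_0=1-2\sum_{j=1}^m\alpha_j+2\langle c,\beta\rangle-\|c\|^2.$$
Let $\Pi_b(\beta,\tau)$ be their product. Let $B=I_1\times\dots\times I_{m+1}$ be the box with $I_d=I_{m+1}=[0,\rho]$ and with $I_j=[-\rho,\rho]$ for all other $j$.

Write $\beta_{m+1}=\tau$, and set $b_j=0$ for $j>n$. Expanding $\alpha$ shows that each utility has the form
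$$1+\sum_{j=1}^{m+1}h_j(b_j,\beta_j),\tag{4}$$
where $h_j$ is affine in its second argument. On $I_j$ we have $|h_j|\le7m\rho$, and at the endpoints of $I_j$ the values of $h_j$ lie in $\varepsilon^3\mathbb Z$. Put $R=2(m+1)$. Since $m^2\rho=O(1/n)$,
$$R\,|h_j|<1\quad\text{on }I_j.\tag{5}$$
In particular, all utilities are positive on $B$.

**Lemma 5.**

*(a) If $F(b)<0$, then $\Pi_b(\beta,\tau)<1$ whenever all utilities are positive, $\beta_d\ge0$ and $\tau\ge0$.*

*(b) If $F(b)>0$, then $1<\max_B\Pi_b\le1+2^{-2^n}$.*

*Proof.* First let $\tau=0$. Since $U$ is orthogonal, $\|\alpha\|=\|\beta-c\|$. Hence
$$\sum_{j=1}^m u_jv_j=m+2\sum_{j=1}^m\alpha_j+\|\alpha\|^2-\|\beta\|^2=m+1-u_0.$$
The $m+1$ numbers $u_0,u_1v_1,\dots,u_mv_m$ thus have arithmetic mean 1. Consequently $\Pi_b(\beta,0)\le1$ wherever the utilities are positive.

At $(\beta^b,0)$, equation (3) says that $\alpha=g(\beta^b)$. So $u_j$ and $v_j$ are the positive numbers $\sqrt{1+(\beta_j^b)^2}\pm\beta^b_j$, whose product is 1. It follows that $u_0=1$ and $\Pi_b(\beta^b,0)=1$.

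The function $\log\Pi_b$ is concave on the open convex set where the utilities are positive. We have just shown that $\beta^b$ maximises it on the slice $\tau=0$, so its gradient in $\beta$ vanishes at $(\beta^b,0)$. Its derivative in $\tau$ at that point is
$$\frac1{v_d}-\frac1{u_d}=u_d-v_d=2\beta^b_d.$$
By concavity,
$$\log\Pi_b(\beta,\tau)\le2\beta^b_d\,\tau.\tag{6}$$
Since the logarithm is strictly concave, equality in (6) requires every utility to have the same value as at $(\beta^b,0)$.

In case (a), $\beta^b_d<0$. If $\Pi_b(\beta,\tau)\ge1$ and $\tau\ge0$, then $\tau=0$ and (6) is an equality. Hence $\beta_d=(u_d-v_d)/2=\beta^b_d<0$, contrary to the assumption.

In case (b), the point $(\beta^b,0)$ lies in $B$, and the derivative in $\tau$ is positive. So $\Pi_b(\beta^b,\tau)>1$ for small $\tau>0$. The upper bound follows from (6), since $2\beta^b_d\tau\le2\rho\,2^{-2^n}$ on $B$. ∎

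### 5.4 From bargaining to equilibria

*Proof of Theorem 3.* Membership is Theorem 2. For hardness, we build a game in which long-run frequencies select a point of $B$, while the equilibrium condition forces a consistent choice of $b$.

*Players.* There is a *planner*, one *bargainer* for each of the $2m+1$ utilities, and a *guard* and a *counterweight* for each $i\le n$.

*States.* There are states $s_1,\dots,s_{m+1}$, with $s_1$ initial, and an absorbing state $\bot$. At $s_j$, the planner chooses a state $(j,a,e)$, where $e$ is an endpoint of $I_j$ and $a$ is a bit. If $j>n$, only $a=0$ is available. From $(j,a,e)$ the play moves to $s_{j+1}$, where $s_{m+2}=s_1$. The one exception is that at $(i,1,e)$, guard $i$ may instead move to $\bot$. The game is turn-based, four actions suffice, and a round from $s_1$ back to $s_1$ takes $R$ steps.

*Weights.* We first use rational weights. Any weight not specified below is 1.

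- The bargainer with utility (4) has weight $1+Rh_j(a,e)$ at $(j,a,e)$. This is positive by (5).
- Guard $i$ has weight $1+R$ at the states $(i,1,e)$, and weight 2 at $\bot$.
- Counterweight $i$ has weight $(1+R)/2$ at the states $(i,0,e)$, and weight $1/2$ everywhere else.
- The planner has weight $1/2$ at $\bot$.

An outcome that reaches $\bot$ has Nash welfare $1/2$. Consider an equilibrium whose outcome avoids $\bot$. Let $f_i$ be the long-run fraction of rounds in which the bit 1 is chosen at $s_i$. Guard $i$ receives $1+f_i$, and counterweight $i$ receives $1-f_i/2$.

If $0<f_i<1$, guard $i$ gains by following its strategy until the first visit to a state $(i,1,e)$ and then moving to $\bot$. Hence $b=(f_1,\dots,f_n)$ is Boolean. The payoffs of each guard and its counterweight then multiply to 1, and the bit chosen at $s_i$ is $b_i$ throughout the periodic part of the outcome.

Let $(\beta,\tau)\in B$ list the long-run averages of the chosen endpoints. Since the functions $h_j(b_j,\cdot)$ are affine, each bargainer receives its utility at this point. So the equilibrium has Nash welfare $\Pi_b(\beta,\tau)$.

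Conversely, take any $b$ and any rational point of $B$. Let the planner follow, regardless of the others' actions, a periodic schedule with bits $b$ and with these averages. Let the guards never move to $\bot$. The planner receives its largest possible payoff. A guard with $b_i=1$ receives 2, which is also what it would receive at $\bot$. No other player can change the sequence of states. This profile is therefore an equilibrium, with welfare $\Pi_b(\beta,\tau)$.

If $F(b)>0$ for some $b$, Lemma 5(b) and the density of rational points give $\mathsf{MaxNE}>1$. Otherwise, Lemma 5(a) and the compactness of $B$ give $\mathsf{MaxNE}<1$.

Finally, multiply all weights by $D=2\varepsilon^{-3}$ and put $t=D^N$. The weights become positive integers bounded by a polynomial in $n$. Lemma 2 completes the proof. ∎

The threshold is an $N$-th power, so the theorem also holds when Nash welfare is defined as the geometric mean. Moreover, PosSLP reduces to its own complement. Hence $\mathsf{NP}^{\mathsf{PosSLP}}=\mathsf{NP}$ if and only if $\mathsf{PosSLP}\in\mathsf{NP}$, which gives the equivalence stated in the introduction.

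## 6 Other Welfare Problems

**Memory.** The preceding constructions also determine how large the strategies must be.

**Theorem 4.**

*(a) Let $\varphi$ be a GR(1) or LTL formula. If some profile in $\mathrm{NE}(\mathcal G,\varphi)$ has $\mathsf{nsw}>t$, then one with memory $2^{2^{\mathrm{poly}}}$ does. For $\mathsf{usw}$ and $\mathsf{esw}$, memory $2^{\mathrm{poly}}$ suffices.*

*(b) For all large $n$, there are a turn-based game and a threshold $t$, of size $n^{O(1)}$, such that equilibria with $\mathsf{nsw}>t$ exist, and each of them contains a strategy with at least $2^{2^{n/2}}$ states.*

*Proof.* (a) By Theorem 1(a), the maximum welfare over some $K(\mathcal S)$ exceeds $t$. For $\mathsf{nsw}$, the excess is at least $2^{-2^{\mathrm{poly}}}$ by Fact 2. For the other two measures, the maximum is the value of a linear program of polynomial size, so the excess is at least $2^{-\mathrm{poly}}$. All three functions are $2^{\mathrm{poly}}$-Lipschitz on the range of payoffs. Apply Theorem 1(b) to a maximiser.

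(b) Take the game of Theorem 3 for a program with constant output 1. Equilibria with $\mathsf{nsw}>t=D^N$ exist, and by Lemma 5(b) they all satisfy $\mathsf{nsw}-t\le D^N2^{-2^n}$. If the outcome of such an equilibrium has period $T$, every payoff is an integer multiple of $1/T$. Hence $\mathsf{nsw}-t\ge T^{-N}$, and so $T\ge2^{2^n/N}/D$.

If every strategy has at most $Q$ states, the outcome has a period $T\le|\mathrm{St}|\,Q^N$. Since $N$, $D$ and $|\mathrm{St}|$ are polynomial in $n$, it follows that $Q\ge2^{2^{n/2}}$ for large $n$. ∎

**Bargaining over lotteries.** The guards serve only to select $b$. The arithmetic difficulty remains without them.

**Theorem 5.** *Given a list of vectors of positive integers in unary, with the dimension part of the input, and an integer $t$ in binary, it is PosSLP-hard to decide whether some convex combination of the vectors has product greater than $t$. The same holds with "at least $t$".*

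*Proof.* Given a PosSLP instance with value $a$, let $F$ ignore its inputs and output $2a-1$. Fix $b=0$. Consider the simplex defined by
$$\beta_j\ge-\rho\quad(j\le m,\ j\ne d),\qquad\beta_d\ge0,\qquad\tau\ge0,\qquad\tau+\sum_{j=1}^m\beta_j\le(m+1)\rho.$$
It contains $B$, and its $m+2$ vertices have coordinates in $\rho\mathbb Z$. Its points have $\ell_1$-norm $O(m\rho)$. Every utility on it is therefore $1+O(m^2\rho)$, and hence positive.

List the utility vectors at the vertices, multiplied by $D$, and take $t=D^{2m+1}$. The entries are positive integers of polynomial magnitude. By Lemma 5, the largest product of a convex combination is greater than $t$ if $a>0$, and less than $t$ otherwise. ∎

**Two cases in NP.** For GR(1) specifications, the opposite question, whether some profile in $\mathrm{NE}(\mathcal G,\varphi)$ has $\mathsf{nsw}<t$, belongs to NP. Indeed, the concave function $\log\mathsf{nsw}$ attains its minimum over $K(\mathcal S)$ at a vertex, which can be guessed. Nash-Threshold for GR(1) also belongs to NP when $N$ is fixed. The test on $K(\mathcal S)$ is then an existential sentence with a fixed number of variables and fixed degree, which is decidable in polynomial time [3].

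**Attained thresholds.** The threshold problems of [9] ask for a finite-state equilibrium with welfare *at least* $t$. The hardness results in Theorems 2 and 3 apply to this version, since their instances have $\mathsf{MaxNE}\ne t$. Our algorithms answer it whenever $\mathsf{MaxNE}\ne t$. If $\mathsf{MaxNE}=t$, one must also decide whether the supremum is attained, which requires an optimal payoff vector to be rational. We do not determine the complexity of that case.

## 7 Concluding Remarks

**Mean-payoff games.** The closure of the set of finite-state equilibrium payoffs is a finite union of polytopes with short descriptions. Nevertheless, exact verification of Nash welfare over this set captures polynomial-time exact arithmetic together with Boolean guessing. Probabilistic transitions, mixed strategies and large weights are all unnecessary for this.

**Social welfare.** Nash welfare is a compromise between the utilitarian and egalitarian measures, but it can demand exponentially more memory than either. With GR(1) specifications, its threshold problem is also outside NP unless PosSLP is in NP. With LTL specifications, the cost of model checking hides the difference in complexity, while the difference in memory remains.

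**Future work.** All three measures belong to the family of power means, with exponents $1$, $0$ and $-\infty$. The identity behind Lemma 5 is specific to the product. It would be interesting to know whether every rational exponent below 1 gives an $\mathsf{NP}^{\mathsf{PosSLP}}$-hard threshold problem. A second question is whether a Nash bargaining solution over a rational polytope, when it is rational, always has polynomial size. This would give a way to handle attained thresholds.
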